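\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\wh}[1]{\widehat{#1}}

\title{One Statistic for Prediction and Change Detection:\\
Optimal Delays and the Price of False Alarm Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a one-step predictor can itself serve as the control statistic of a change detector, as Steland proposed for cross-validated kernel smoothers. The mean is an arbitrary sequence in $[0,1]$, the $T$ errors are i.i.d.\ Gaussian with known variance, and monitoring starts after a fixed fraction of the sample. A predictor is called valid if, for all levels $a$ and control limits $c$, it crosses $c$ with probability at most $\exp\{-n\beta(c-a)\}$ when the mean stays below $a$. Here $\beta$ is a fixed regular function, $\log^2T\ll n\ll T$, and only bounds below $\exp(-\log^2T)$ are imposed. We determine to first order what validity costs, among all predictors. First, we find the smallest delay for monotone changes. It equals that of the tailored CUSUM chart for all levels, limits and jumps across the limit if and only if $\beta(\delta)/\delta^2$ is nondecreasing. Second, for $\beta(\delta)=O(\delta)$ we find the exact worst-case increase of the cumulative prediction risk. It is $n/6$ for the false alarm exponents of a moving average of length $n$. Third, a valid predictor can stay within a constant factor of the best kernel bandwidth for all means, up to a logarithmic term, if and only if $n\beta(\delta)=O(\sqrt{T\delta^3})$ on the imposed range. A single predictor attains all three bounds.
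\end{abstract}

\section{Introduction}

Sequential monitoring of a noisy signal usually serves several purposes. One wants to know the present level, to forecast the next observation, and to be warned when the level has become too large. This paper determines what is lost when one statistic has to do all of this.

Suppose that we observe, one at a time,
\begin{equation}\label{model}
 Y_t=m_t+\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
where the means $m_t$ are unknown and follow no parametric model. A predictor $X_t$ is computed from $Y_1,\dots,Y_{t-1}$. It estimates $m_t$ and forecasts $Y_t$, and it becomes a detector if we signal as soon as it exceeds a control limit $c$.

Steland (2010) proposed to use a one-sided kernel smoother in this threefold way, with a bandwidth updated by cross-validation. His premise was that a good predictor should also be a reasonable detector against many alternatives. He studied consistency of the selected bandwidth, and Steland (2012) added functional limit theorems. For deterministic bandwidths, the limiting delay of kernel detectors is given by Brodsky and Darkhovsky (1993) and Steland (2005), and the latter shows that the best kernel depends on the alternative. These results concern particular procedures. They leave open whether good prediction and optimal detection are compatible.

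If the control statistic need not predict anything, the optimal delay is classical; see Page (1954), Lorden (1971) and Lai (1998). Unknown post-change parameters can be handled by inserting predictions into likelihood ratios, as in Robbins and Siegmund (1974) and Lorden and Pollak (2005). Recent detectors built from online predictions include those of Cao et al.\ (2018), Markovich and Puchkin (2024) and Halme et al.\ (2026). In all of these, the quantity compared with the threshold is a cumulated score and not an estimate of the level.

For a single control limit, one could run a separate test and hold the predictor at $c$ until the test rejects. We require more: the same sequence $X_t$ must have small false alarm probabilities for every in-control level and every control limit, with an exponent that depends on their distance $\delta$. Related requirements have been studied for i.i.d.\ samples. Devroye et al.\ (2016) ask for one mean estimator that works at many confidence levels, and Van Parys et al.\ (2021) find the least conservative estimator with a prescribed exponential error rate. To our knowledge, the joint problem of prediction and detection has not been solved before.

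We obtain three lower bounds that hold for all predictors, and we construct one predictor that attains them. The first two, for the delay and for the additional prediction risk, include the exact constants. The third gives the order of the largest exponents that are compatible with predicting as well as the best bandwidth.

The main example is the exponent $n\delta^2/(2\sigma^2)$ of a moving average of length $n$. For Gaussian errors, means in $[0,1]$ and $\log^2T\ll n\ll\sqrt T$, nothing is lost to first order. One statistic predicts every mean sequence as well as the best bandwidth, up to a term of order $\log T$. At every limit it also detects every jump across the limit as fast as a CUSUM chart that knows the means before and after the jump. For $n\gg\sqrt T$ no such statistic exists.

The paper is organized as follows. Section~\ref{sec:ass} states the assumptions and Section~\ref{sec:proc} defines the predictor. Section~\ref{sec:res} contains the main results. Section~\ref{sec:ext} extends the upper bounds to martingale difference errors and two-sided limits, and Section~\ref{sec:ill} gives a comparison with classical charts. All proofs are in the appendix.

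\section{Assumptions and Sequential Predictors}\label{sec:ass}

The vector $m=(m_1,\dots,m_T)$ is an arbitrary element of $[0,1]^T$. Any other known range reduces to this one by a change of units. Except in Section~\ref{sec:ext}, the errors are i.i.d.\ $N(0,\sigma^2)$, where $\sigma>0$ is fixed and known. A \emph{predictor} is a sequence $X=(X_t)$ in which $X_t$ is a measurable function of $Y_1,\dots,Y_{t-1}$. Its risk is
\[
 R(X,m)=E_m\sum_{t=1}^T(X_t-m_t)^2=E_m\sum_{t=1}^T(Y_t-X_t)^2-T\sigma^2,
\]
so that it measures both estimation and prediction error. Fix $s_0\in(0,1)$ and let monitoring begin at $T_0=\lfloor s_0T\rfloor$. The detector with control limit $c$ is
\[
 S_c(X)=\inf\{T_0\le t\le T: X_t>c\},\qquad \inf\emptyset=\infty.
\]

False alarm probabilities are prescribed by an exponent $b(\delta)=n\beta(\delta)$. The fixed function $\beta$ is continuous on $[0,1]$ and continuously differentiable on $(0,1]$, and
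\begin{equation}\label{beta}
 \beta(0)=0,\qquad 0<\delta\beta'(\delta)\le C_\beta\,\beta(\delta),\quad 0<\delta\le1,
\end{equation}
for a constant $C_\beta$. All powers $\delta^\gamma$, $\gamma>0$, qualify. The factor $n=n_T$ satisfies
\begin{equation}\label{rate}
 n/\ell\to\infty,\qquad n/T\to0,\qquad\text{where }\ell=\log^2T.
\end{equation}
All limits refer to $T\to\infty$, and $T$ is always taken sufficiently large. Define $\delta_T$ by $b(\delta_T)=\ell$. Then $\delta_T\to0$.

\begin{definition}
A predictor $X$ is \emph{valid} if
\begin{equation}\label{valid}
 P_m(S_c(X)\le T)\le e^{-b(c-a)}
\end{equation}
for all $a,c\in[0,1]$ with $c-a\ge\delta_T$ and all $m$ with $\max_tm_t\le a$.
\end{definition}

The in-control mean may drift or oscillate below $a$, and the predictor is told neither $a$ nor $c$. The restriction $c-a\ge\delta_T$ means that only bounds below $e^{-\ell}$ are imposed.

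\begin{remark}
For the average of the last $n$ observations, the probability in \eqref{valid} is at most $T\exp\{-n(c-a)^2/(2\sigma^2)\}$. Up to a factor $1+o(1)$ in the exponent, it is therefore valid for $\beta(\delta)=\delta^2/(2\sigma^2)$. We call this choice the \emph{Gaussian exponent}.
\end{remark}

Our benchmark for prediction is the family of smoothers used by Steland (2010). Let the kernel $K$ be Lipschitz continuous, positive on $[0,1)$ and zero on $[1,\infty)$. For $h\in\{2,\dots,T\}$ put $\wh m_{h,1}=0$ and
\[
 \wh m_{h,t}=\sum_{s<t}w_{h,t,s}Y_s,\qquad
 w_{h,t,s}=\frac{K([t-s]/h)}{\sum_{r<t}K([t-r]/h)},\qquad t\ge2.
\]
Exactly $(h\wedge t)-1$ weights are positive, and $K$ is bounded away from zero on $[0,1/2]$. Hence
\begin{equation}\label{weights}
 \frac1{h\wedge t}\le\sum_{s<t}w_{h,t,s}^2\le\frac{C}{h\wedge t}.
\end{equation}
We write $v(h)=\max_{T_0\le t\le T}\sum_{s<t}w_{h,t,s}^2$ and $R^*(m)=\min_hR(\wh m_h,m)$.

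\section{Sequential Prediction below a Ceiling}\label{sec:proc}

We start from a list $\calF$ of $M\le T^q$ candidate predictors with values in $[0,1]$, where $q$ is fixed. The list contains the constants $j/T$, $0\le j\le T$, and the smoothers $\wh m_h$ truncated to $[0,1]$. It may contain any further predictors, for instance the truncated cross-validated smoother. All candidates are cut off at a common ceiling $L_t$, which rises when the data speak sufficiently strongly against all lower levels.

A \emph{direction} is a pair $(x,J)$, consisting of an interval $J\subset\{1,\dots,T\}$ and weights $x_s\in[0,1]$, $s\in J$, of one of three types:
\begin{itemize}
\item[(a)] $x_s=1$, with $J$ arbitrary;
\item[(b)] $x_s=(f_s-L_s)_+$ for some $f\in\calF$, with $J$ arbitrary;
\item[(c)] $x_s=w_{h,t,s}$ for some $h$ and $t$, with $J=\{1,\dots,t-1\}$.
\end{itemize}
A \emph{test} is a direction together with a factor $\rho\in\{j/T:1\le j\le T^3\}$. Its score against the level $a$ is
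\[
 G(a)=\sum_{s\in J}\bigl\{2\rho x_s(Y_s-a)-\rho^2x_s^2\bigr\}.
\]
Let $D$ be the number of tests, counted by their labels. It is polynomial in $T$. Put $A=2\sigma^2\log(2D)$ and
\[
 W_t(a)=\max\sum_i\{G_i(a)-A\},
\]
where the maximum runs over all families of tests whose intervals are disjoint subsets of $\{1,\dots,t\}$. The empty family has the value $0$. The ceiling is $L_t=1$ for $t<T_0$ and
\begin{equation}\label{ceiling}
 L_t=\sup\bigl\{c\in[0,1]: W_{t-1}(a)\ge2\sigma^2b(c-a)\text{ for all }0\le a\le c-\delta_T\bigr\},\qquad t\ge T_0.
\end{equation}
Since $W_{t-1}$ involves only earlier ceilings, this recursion defines a previsible sequence. The set in \eqref{ceiling} is an interval containing $[0,\delta_T)$, and $L_t$ is nondecreasing for $t\ge T_0$.

Finally, the truncated candidates are weighted by their past prediction errors. With $\lambda=1/(4+2\sigma^2)$ and $p_1(f)=1/M$, let
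\begin{equation}\label{share}
\begin{split}
 X^*_t&=\sum_{f\in\calF}p_t(f)\,(f_t\wedge L_t),\\
 p_{t+1}(f)&=\Bigl(1-\frac1T\Bigr)
 \frac{p_t(f)\exp\{-\lambda(Y_t-f_t\wedge L_t)^2\}}
 {\sum_{g\in\calF}p_t(g)\exp\{-\lambda(Y_t-g_t\wedge L_t)^2\}}+\frac1{TM}.
\end{split}
\end{equation}

\begin{remark}
Several ingredients are standard. The scores are previsible likelihood ratios, and \eqref{ceiling} inverts them as in the theory of confidence sequences; see Ramdas et al.\ (2023). The charge $A$ is a code length in the sense of Barron and Cover (1991). The update \eqref{share} is the fixed share rule of Herbster and Warmuth (1998).

The feature that gives the exact constant below is the feedback through the directions of type (b). If the ceiling makes a candidate predict worse, that loss is itself evidence for raising the ceiling. The construction is meant to show what is attainable and is not designed for fast computation.
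\end{remark}

\section{Asymptotic Results for I.I.D. Gaussian Errors}\label{sec:res}

The assumptions of Section~\ref{sec:ass} are in force. Constants $C$ and $C_0$ may depend on $\sigma,s_0,\beta,K$ and $q$.

\subsection{False alarms and detection delay}

\begin{theorem}\label{th:valid}
The predictor $X^*$ is valid.
\end{theorem}

Validity limits the speed at which a predictor can rise. To describe the limit, let $a_0\in[0,1]$ be the highest level of the mean before a change. Let $\varphi:(0,\infty)\to[0,1]$ be the profile of the mean after the change, with time measured in units of $n$. Define the \emph{envelope}
\begin{equation}\label{env}
 \Lambda_\varphi(u)=\min\Bigl\{c\in[a_0,1]:\int_0^u(\varphi-a)_+^2\le2\sigma^2\beta(c-a)\text{ for some }a\in[a_0,c]\Bigr\}.
\end{equation}
The set is a closed interval containing $1$, and $\Lambda_\varphi$ is nondecreasing.

Consider the change-point model
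\begin{equation}\label{change}
 m_t=\mu(t/T),\quad t\le\nu,\qquad\qquad m_t=\varphi([t-\nu]/n),\quad t>\nu,
\end{equation}
where $\nu=\lfloor s_1T\rfloor$ with $s_1\in[s_0,1)$, the function $\mu:[0,s_1]\to[0,1]$ is continuous, and $a_0=\max\mu$.

\begin{theorem}\label{th:delay}
In model \eqref{change}, let $\varphi$ be nondecreasing and $a_0<c<\varphi(\infty)$. Suppose that $\varphi$ takes the value $c$ at most once, and put $d=\inf\{u:\Lambda_\varphi(u)>c\}\in(0,\infty)$.
\begin{itemize}
\item[(i)] For all valid predictors $X$ and all $u<d$, we have $P_m(S_c(X)\le\nu+nu)\to0$.
\item[(ii)] $(S_c(X^*)-\nu)/n\to d$ in probability.
\end{itemize}
\end{theorem}

Thus $X^*$ is fastest among valid predictors for all such profiles and limits at once. It does not use $\mu$, $\varphi$, $\nu$ or $c$.

Now let the mean jump from a constant $a_0$ to $a_0+\Delta$, and let $\delta=c-a_0\in(0,\Delta)$. Any stopping rule whose false alarm probability at the constant mean $a_0$ is at most $e^{-b(\delta)}$ has a normed delay of at least
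\[
 d_{\rm CUSUM}=2\sigma^2\beta(\delta)/\Delta^2;
\]
see Lai (1998) or Lemma~\ref{lem:com}. The CUSUM chart designed for $a_0$ and $\Delta$, with log-likelihood threshold $b(\delta)+\log T$, attains this value.

\begin{corollary}\label{cor:jump}
For a jump, the optimal normed delay of a valid predictor is
\begin{equation}\label{jump}
 d=2\sigma^2\max_{0\le v\le\delta}\frac{\beta(v)}{(\Delta-\delta+v)^2}.
\end{equation}
We have $d=d_{\rm CUSUM}$ for all $0\le a_0<c<a_0+\Delta\le1$ if and only if $\beta(\delta)/\delta^2$ is nondecreasing. For $\beta(\delta)=\delta^\gamma$ with $\gamma<2$, equality holds if and only if $\Delta\ge2\delta/\gamma$.
\end{corollary}

For example, if the exponent is linear in $\delta$, a statistic that serves all levels must be slower than the CUSUM chart whenever the jump is less than twice the distance to the limit.

\subsection{The price in prediction risk}

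A predictor that cannot rise quickly lags behind the mean. Take $a_0=0$ in \eqref{env} and define
\[
 \calP(\beta)=\sup_\varphi\int_0^\infty(\varphi(u)-\Lambda_\varphi(u))_+^2\,du,
\]
where $\varphi$ ranges over the $[0,1]$-valued step functions with finitely many steps and bounded support.

\begin{theorem}\label{th:price}
Suppose that $\beta(\delta)=O(\delta)$. Then $0<\calP(\beta)\le\sigma^2\sup_\delta\beta(\delta)/\delta$, and the following holds.
\begin{itemize}
\item[(i)] Uniformly in $m\in[0,1]^T$,
\[
 R(X^*,m)\le\min_{f\in\calF}R(f,m)+n\{\calP(\beta)+o(1)\}.
\]
\item[(ii)] There is a predictor $X^\circ$ with the following property. For every $\varepsilon>0$ there are means $m=m^{(T)}$ such that $R(X^\circ,m)=O(\log T)$, whereas all valid predictors $X$ satisfy
\[
 \liminf R(X,m)/n\ge\calP(\beta)-\varepsilon.
\]
\end{itemize}
\end{theorem}

Hence any given predictor can be made valid at an additional risk of $n\calP(\beta)$ to first order, and the constant cannot be lowered. Part (i) assumes neither that the mean is regular nor that any candidate predicts it well.

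The supremum defining $\calP(\beta)$ is an infinite-dimensional control problem. It has an explicit solution for the convex exponents that allow full efficiency in Corollary~\ref{cor:jump}.

\begin{theorem}\label{th:formula}
If $\beta$ is convex and $\beta(\delta)/\delta^2$ is nondecreasing, then the supremum is attained by a jump from $0$ to $1$, and
\[
 \calP(\beta)=4\sigma^2\int_0^1(1-c)\beta(c)\,dc.
\]
\end{theorem}

\subsection{Comparison with the best bandwidth}

For smooth means, $R^*(m)$ can be much smaller than $n$, and then Theorem~\ref{th:price} is too coarse. The relevant quantity is
\[
 \theta=\theta_T=\max_{\delta_T\le\delta\le1}\frac{\sigma\,b(\delta)}{\sqrt{T\delta^3}}.
\]
We measure a predictor against the best bandwidth by
\[
 \varrho(X)=\sup_{m\in[0,1]^T}\frac{R(X,m)}{R^*(m)+\log^2T}.
\]

\begin{theorem}\label{th:band}
\begin{itemize}
\item[(i)] Uniformly in $m\in[0,1]^T$ and $h\in\{2,\dots,T\}$,
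\begin{equation}\label{oracle}
 R(X^*,m)\le R(\wh m_h,m)+(2+o(1))\,\theta^2\sigma^2T\,v(h)+C\log T.
\end{equation}
Consequently $R(X^*,m)\le(1+C\theta^2)R^*(m)+C\log T$ and $\varrho(X^*)\le1+C\theta^2$.
\item[(ii)] There is $C_0>0$ such that, whenever $\theta\ge1$, every valid predictor $X$ satisfies
\[
 \varrho(X)\ge C_0\min\bigl(\theta,\sqrt{\log T}\bigr)^{4/3}.
\]
\end{itemize}
In particular, valid predictors with bounded $\varrho$ exist if and only if $\theta_T$ is bounded.
\end{theorem}

The middle term in \eqref{oracle} is at most of the order of $\theta^2$ times the variance part of the risk. The squared bias keeps the factor one. For the Gaussian exponent we have $\theta=n/(2\sigma\sqrt T)$, and the results combine as follows.

\begin{corollary}\label{cor:gauss}
Let $\beta(\delta)=\delta^2/(2\sigma^2)$. Then $X^*$ is valid, its normed delay equals $d_{\rm CUSUM}$ for every level, limit and jump across the limit, and $\calP(\beta)=1/6$. If $n/\sqrt T\to0$, then
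\[
 R(X^*,m)\le(1+o(1))R^*(m)+C\log T\qquad\text{uniformly in }m\in[0,1]^T.
\]
If $n/\sqrt T\to\infty$, then $\varrho(X)\to\infty$ for all valid predictors $X$.
\end{corollary}

\section{Extensions to Dependent Errors and Two-Sided Limits}\label{sec:ext}

The upper bounds need neither normality nor independence. Suppose that
\begin{equation}\label{subg}
 E(e^{x\epsilon_t}\mid\epsilon_1,\dots,\epsilon_{t-1})\le e^{\sigma^2x^2/2},\qquad x\in\mathbb R,\ t\ge1.
\end{equation}
This covers bounded martingale differences and conditionally Gaussian errors with bounded volatility. It does not cover serially correlated errors.

\begin{theorem}\label{th:dep}
Under \eqref{subg}, Theorem~\ref{th:valid}, Theorem~\ref{th:price}(i) and inequality \eqref{oracle} remain true. In the setting of Theorem~\ref{th:delay}, $P_m(S_c(X^*)\le\nu+nu)\to1$ for every $u>d$.
\end{theorem}

For lower control limits, let $1-F_t$ be the ceiling computed from the observations $1-Y_t$ and the candidates $1-f$. Let $X^{**}$ be defined by \eqref{share} with $F_t\vee(f_t\wedge L_t)$ in place of $f_t\wedge L_t$.

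\begin{theorem}\label{th:two}
Assume \eqref{subg} and $\max_{\delta_T\le\delta\le1}b(\delta)/\delta^2=o(T)$. Then the assertions of Theorem~\ref{th:dep} hold for $X^{**}$, with $\calP(\beta)$ and $\theta^2$ multiplied by two. The assertions on false alarms and delay also hold, in mirrored form, for lower limits.
\end{theorem}

\section{Illustration: Comparison with Classical Charts}\label{sec:ill}

Take the Gaussian exponent. To first order it is shared by the moving average of length $n$ and the EWMA statistic with smoothing parameter $2/n$. At time $nu$ after a jump of size $\Delta$, the means of these two statistics have risen by $\Delta(u\wedge1)$ and $\Delta(1-e^{-2u})$. The envelope has risen by $\Delta\sqrt{u\wedge1}$. Table~\ref{tab} evaluates the resulting limits.

\begin{table}[ht]
\centering
\caption{Limiting delay divided by that of the tailored CUSUM chart.}\label{tab}
\medskip
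\begin{tabular}{l|cccccc}\hline
$\Delta/\delta$ & 1.25 & 1.5 & 2 & 3 & 5 & 10\\\hline
Moving average & 1.25 & 1.50 & 2.00 & 3.00 & 5.00 & 10.00\\
EWMA & 1.26 & 1.24 & 1.39 & 1.82 & 2.79 & 5.27\\
$X^*$ & 1 & 1 & 1 & 1 & 1 & 1\\\hline
\end{tabular}
\end{table}

Each isolated jump of size one adds about $n/3$ to the risk of the moving average and about $n/4$ to that of the EWMA statistic. The excess risk of $X^*$ over its best candidate is at most $n/6+o(n)$ in total, however often the mean jumps.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:valid}]
Let $\max_tm_t\le a$ and $y>0$. Fix a family of $k\ge1$ tests with disjoint intervals. Since the weights are previsible and nonnegative, $E_m\exp\{\sum_iG_i(a)/(2\sigma^2)\}\le1$. By Markov's inequality, $\sum_i\{G_i(a)-A\}\ge2\sigma^2y$ has probability at most $(2D)^{-k}e^{-y}$. There are at most $D^k$ such families, so
\[
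 P_m(W_T(a)\ge2\sigma^2y)\le e^{-y}.
\]
Let $c-a\ge\delta_T$. If $X_t^*>c$ for some $t\ge T_0$, then $L_t>c$, and therefore $W_T(a)\ge W_{t-1}(a)\ge2\sigma^2b(c-a)$.
\end{proof}

We next give three auxiliary results. The first is the usual change of measure argument. The second is a version of the interval regret bound for fixed share; see Adamskiy et al.\ (2016).

\begin{lemma}\label{lem:com}
Let $0<\varepsilon<1$ and $y>0$. Let $B$ be an event determined by $Y_1,\dots,Y_t$ whose probability under the means $m_s\wedge a$ is at most $e^{-y}$. If $\sum_{s\le t}(m_s-a)_+^2\le2\sigma^2(1-\varepsilon)y$, then
\[
 P_m(B)\le e^{-\varepsilon y/2}+8/(\varepsilon^2y).
\]
\end{lemma}

\begin{proof}
Under $P_m$, the log-likelihood ratio $Z$ of the two laws of $Y_1,\dots,Y_t$ has mean $I\le(1-\varepsilon)y$ and variance $2I$. We have $P_m(B)\le e^{(1-\varepsilon/2)y}e^{-y}+P_m(Z>(1-\varepsilon/2)y)$. Now apply Chebyshev's inequality.
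\end{proof}

\begin{lemma}\label{lem:share}
For every $f\in\calF$, every deterministic $r$ and every stopping time $r'\le T$,
\[
 E_m\sum_{t=r}^{r'}\bigl\{(X_t^*-m_t)^2-(f_t\wedge L_t-m_t)^2\bigr\}\le\lambda^{-1}\log(4TM)\le C\log T.
\]
\end{lemma}

\begin{proof}
Put $e_t(f)=(Y_t-X^*_t)^2-(Y_t-f_t\wedge L_t)^2$ and $Z_t=\sum_fp_t(f)e^{\lambda e_t(f)}$. Write $g=f_t\wedge L_t-X_t^*$ and $x=2\lambda g(m_t-X_t^*)$, so that $|x|\le1/2$ and $x^2\le4\lambda^2g^2$. Given the past, the expectation of $e^{\lambda e_t(f)}$ is at most
\[
 \exp(x-\lambda g^2+2\lambda^2\sigma^2g^2)=\exp(x-4\lambda^2g^2)\le e^{x-x^2}\le1+x.
\]
The $p_t$-average of $x$ is zero. Hence $Z_t$ has conditional mean at most one, and $\log Z_t$ has nonpositive conditional mean.

By \eqref{share}, $p_{t+1}(f)\ge(1-1/T)p_t(f)e^{\lambda e_t(f)}/Z_t$. All weights lie in $[1/(TM),1]$, and $(1-1/T)^T\ge1/4$. Therefore
\[
 \lambda\sum_{t=r}^{r'}e_t(f)\le\log(4TM)+\sum_{t=r}^{r'}\log Z_t.
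\]
Take expectations, using that $\{t\le r'\}$ is determined by the past.
\end{proof}

Put $\eta=(\log T)^{-1/4}$. For a direction $(x,J)$ write $\|x\|^2=\sum_{s\in J}x_s^2$, and call it \emph{regular} if $\|x\|\ge1/T$. For a regular direction let
\[
 z(a)=\|x\|^{-1}\Bigl(\sum_{s\in J}x_s(m_s-a)\Bigr)_+.
\]

\begin{lemma}\label{lem:evid}
There is a number $H\le C\eta^{-1}\log T$ and, for each $m$, an event $\calE$ with $P_m(\calE)\ge1-T^{-2}$ on which
\[
 W_t(a)\ge\frac1{1+\eta}\sum_i\bigl(z_i(a)^2-H\bigr)_+
\]
for all $t$, all $a\in[0,1]$ and all families of regular directions with disjoint intervals in $\{1,\dots,t\}$.
\end{lemma}

\begin{proof}
For each test, $\exp\{-\eta\rho\sum_Jx_s\epsilon_s/\sigma^2-\eta^2\rho^2\|x\|^2/(2\sigma^2)\}$ has mean at most one. Put $y=2\sigma^2\eta^{-1}\log(DT^2)$. By Markov's inequality and a union bound, the event $\calE$ that
\[
 2\rho\sum_{s\in J}x_s\epsilon_s\ge-\eta\rho^2\|x\|^2-y\qquad\text{for all tests}
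\]
has probability at least $1-T^{-2}$. On $\calE$, a regular direction with $z(a)>0$ satisfies
\[
 G(a)\ge2\rho\|x\|z(a)-(1+\eta)\rho^2\|x\|^2-y.
\]
The right-hand side is maximal at $\rho=z(a)/\{(1+\eta)\|x\|\}\le T^{3/2}$. Rounding this value up to the grid costs at most $2\|x\|^2/T^2\le1$. So some test in this direction has $G(a)-A\ge z(a)^2/(1+\eta)-y-A-1$. Take $H=2(y+A+1)$ and use only the directions with $z_i(a)^2>H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:delay}]
By \eqref{env}, $\Lambda_\varphi(u)>c$ holds if and only if
\begin{equation}\label{strict}
 \int_0^u(\varphi-a)_+^2>2\sigma^2\beta(c-a)\qquad\text{for all }a\in[a_0,c].
\end{equation}
Since $a_0<c<\varphi(\infty)$, this fails for small $u$ and holds for large $u$.

(i) Let $0<u<u'<d$. We claim that there is $a\in[a_0,c)$ with $\int_0^u(\varphi-a)_+^2<2\sigma^2\beta(c-a)$. Condition \eqref{strict} fails at $u'$ for some $a$. If $a<c$, the claim follows because monotonicity gives $\int_0^u(\varphi-a)_+^2\le(u/u')\int_0^{u'}(\varphi-a)_+^2$. If $a=c$, then $\varphi\le c$ on $(0,u')$. Hence $\varphi(u)<c$, and we may take $a=a_0\vee\varphi(u)$ instead.

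For this $a$, we have $\sum_{t\le\nu+nu}(m_t-a)_+^2=n\int_0^u(\varphi-a)_+^2+o(n)$. The assertion follows from validity and Lemma~\ref{lem:com} with $y=b(c-a)$.

(ii) Let $u>d$, so that \eqref{strict} holds. By continuity and compactness, all sufficiently small $\varepsilon>0$ satisfy $c+3\varepsilon<1$ and
\begin{equation}\label{margin}
 \int_0^u(\varphi-a)_+^2\ge2\sigma^2\beta(c+3\varepsilon-a)+\varepsilon,\qquad(a_0-\varepsilon)_+\le a\le c+3\varepsilon.
\end{equation}
In particular, $\varphi(u)>c+3\varepsilon$. Put $t_1=\nu+\lceil nu\rceil$. Divide $(0,u]$ into $k$ equal intervals, where $u/k\le\varepsilon/2$. Replacing $\varphi$ by its infimum on each interval lowers the integral in \eqref{margin} by at most $\varepsilon/2$. Apply Lemma~\ref{lem:evid} to the corresponding $k$ directions of type (a). Since $kH=o(n)$, we obtain on $\calE$
\[
 W_{t_1}(a)\ge2\sigma^2b(c+3\varepsilon-a)
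\]
for all $a$ in the range of \eqref{margin}. The same bound holds for $0\le a<a_0-\varepsilon$. Indeed, $m_t\ge a_0-\varepsilon/2$ on an interval before $\nu$ whose length is of order $T$, and $b(1)=o(T)$. Thus $L_t\ge c+3\varepsilon$ on $\calE$ for all $t>t_1$.

Choose a constant candidate $c'\in[c+\varepsilon,c+2\varepsilon]$ and put $t_2=t_1+\lfloor\varepsilon n\rfloor$. Apply Lemma~\ref{lem:share} with $r=t_1+1$ and $r'=(S_c(X^*)-1)\wedge t_2$. This is a stopping time because $X^*$ is previsible. For $r\le t\le r'$ we have $X_t^*\le c'\wedge L_t\le m_t$, so every summand is nonnegative. On $\calE$ every summand is at least $\varepsilon^2$. Hence
\[
 P_m(S_c(X^*)>t_2)\le T^{-2}+\frac{C\log T}{\varepsilon^2\lfloor\varepsilon n\rfloor}\to0.
\]
Let $\varepsilon\downarrow0$ and $u\downarrow d$, and combine this with (i) and Theorem~\ref{th:valid}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
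Substituting $v=c-a$ in \eqref{strict} gives \eqref{jump}, and $d_{\rm CUSUM}$ is the value at $v=\delta$. Suppose that $\beta(v)/v^2$ is nondecreasing. Since $v/(\Delta-\delta+v)$ is increasing, the maximum is attained at $v=\delta$. Conversely, if it is always attained there, then $\Delta\downarrow\delta$ gives $\beta(v)/v^2\le\beta(\delta)/\delta^2$ for $0<v\le\delta<1$. For $\beta(v)=v^\gamma$ with $\gamma<2$, the quotient in \eqref{jump} increases up to $v=\gamma(\Delta-\delta)/(2-\gamma)$ and then decreases. This point is at least $\delta$ if and only if $\gamma\Delta\ge2\delta$.
\end{proof}

The risk bounds rest on a deterministic problem. Let $\psi$ be a positive multiple of $\beta$. A \emph{$\psi$-chain} is a finite sequence $(k_j,u_j,l_j,a_j)$ with $k_j\ge0$, $u_j\in[0,1]$, $0\le a_j\le l_j\le1$ and nondecreasing $l_j$, such that
\begin{equation}\label{chain}
 Q_j(a_j)\le\psi(l_j-a_j),\qquad\text{where }Q_j(a)=\sum_{i\le j}k_i(u_i-a)_+^2.
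\end{equation}
Its \emph{loss} is $\sum_jk_j(u_j-l_j)_+^2$. One may think of a mean that spends time $k_j$ at height $u_j$ while the predictor is held at $l_j$.

\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[(i)] For $n'>0$, the supremum of the losses of all $2\sigma^2n'\beta$-chains is $n'\calP(\beta)$.
\item[(ii)] The loss of a $\psi$-chain is at most $\frac12\max_j\psi(l_j-a_j)/(l_j-a_j)$, where $0/0=0$.
\item[(iii)] If $\psi$ is convex and $\psi(\delta)/\delta^2$ is nondecreasing, the loss is at most $2\int_0^1(1-l)\psi(l)\,dl$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By rescaling the $k_j$ we may take $n'=1$. Given a chain, let $\varphi$ take the values $u_j$ on consecutive intervals of lengths $k_j$, and the value $0$ afterwards. By \eqref{chain}, $\Lambda_\varphi\le l_j$ on the $j$th interval. So the loss is at most $\calP(\beta)$.

Conversely, subdivide the steps of a step function $\varphi$ into short intervals, with lengths $k_j$ and values $u_j$. Let $l_j$ be the value of $\Lambda_\varphi$ at the right endpoint, and let $a_j$ be a corresponding level in \eqref{env}. This is a chain. Since $\Lambda_\varphi$ is monotone, its loss tends to $\int(\varphi-\Lambda_\varphi)_+^2$ as the mesh tends to zero.

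(ii) The loss equals $2\int_0^1\sum_{i:l_i<l}k_i(u_i-l)_+\,dl$. Given $l$, let $j$ be the last index with $l_j<l$. For $a<l$ we have $(u-l)_+\le(u-a)_+^2/\{4(l-a)\}$. Hence the inner sum is at most $Q_j(a_j)/\{4(l-a_j)\}$, and \eqref{chain} gives the assertion.

(iii) Number the chain from $1$ and put $Q_0=0$. For $0\le l<1$ define
\[
 \tau_j(l)=\max_{0\le a\le l}\frac{\psi(l-a)-Q_j(a)}{(1-a)^2},\qquad
 V_j=2\int_0^1(1-l)\,\tau_j(l)_+\,dl.
\]
Thus $\tau_j(l)_+$ is the further time needed to reach the level $l$ if the mean jumps to $1$ after step $j$. Since $(l-a)/(1-a)\le l$ and $\psi(\delta)/\delta^2$ is nondecreasing, $\tau_0=\psi$. As $V_j\ge0$, it suffices to prove
\begin{equation}\label{bellman}
 V_{j-1}-V_j\ge k_j(u_j-l_j)_+^2.
\end{equation}
We have $\tau_{j-1}\ge\tau_j$, so we may assume $l_j<1$. For $l\in(l_j,1)$, the choice $a=a_j$ shows that $\tau_j(l)>0$. Let $a(l)<l$ be the largest maximizer, and write
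\[
 y=1-l,\qquad\zeta=\frac1{1-a(l)}.
\]
The main step is the inequality
\begin{equation}\label{key}
 \int_{l_j}^12y\zeta\,dl\le1-l_j.
\end{equation}

To prove it, put $\Psi(l,a)=\psi(l-a)/(1-a)^2$. The assumption gives $2\psi(\delta)\le\delta\psi'(\delta)$. Hence, for $a<l$,
\begin{equation}\label{partial}
 -\partial_a\Psi(l,a)=\frac{\psi'(l-a)}{(1-a)^2}-\frac{2\psi(l-a)}{(1-a)^3}
 \ge\frac{\psi'(l-a)\,(1-l)}{(1-a)^3}>0.
\end{equation}
Because $Q_j\ge0$, we have $\Psi(l,a(l))\ge\tau_j(l)>0=\Psi(l,l)$. So there is a unique $a_*(l)\in[a(l),l)$ with
\begin{equation}\label{anchor}
 \Psi(l,a_*(l))=\tau_j(l).
\end{equation}
Put $\zeta_*=1/(1-a_*)$. Then $\zeta\le\zeta_*\le1/y$.

On a compact interval $[l',l'']\subset(l_j,1)$, the function $\tau_j$ is the maximum over $a\in[0,l'']$ of the uniformly Lipschitz functions $l\mapsto\{\psi((l-a)_+)-Q_j(a)\}/(1-a)^2$. It is therefore Lipschitz. Wherever it is differentiable, it has the same derivative as the function that attains the maximum, so $\tau_j'=\psi'(l-a(l))\zeta^2$. By \eqref{partial} and the implicit function theorem, $a_*$ is locally Lipschitz as well. Differentiating \eqref{anchor} gives, almost everywhere,
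\[
 a_*'=\frac{\psi'(l-a_*)\zeta_*^2-\psi'(l-a(l))\zeta^2}{-\partial_a\Psi(l,a_*)}
 \le\frac{\zeta_*^2-\zeta^2}{y\,\zeta_*^3}.
\]
Here we first used $\psi'(l-a(l))\ge\psi'(l-a_*)$, which follows from convexity, and then \eqref{partial}. Consequently
\[
 \zeta_*'=\zeta_*^2a_*'\le\frac{2(\zeta_*-\zeta)}y,\qquad\text{and so}\qquad
 (y^2\zeta_*)'=-2y\zeta_*+y^2\zeta_*'\le-2y\zeta.
\]
Integration yields $\int_{l'}^{l''}2y\zeta\,dl\le(1-l')^2\zeta_*(l')\le1-l'$, and \eqref{key} follows.

Finally, inserting $a(l)$ into the definition of $\tau_{j-1}$ shows that
\[
 \tau_{j-1}(l)\ge\tau_j(l)+k_j\bigl(1-(1-u_j)\zeta\bigr)_+^2,\qquad l_j<l<1.
\]
The measure $2y\,dl$ on $(l_j,1)$ has mass $(1-l_j)^2$. Jensen's inequality and \eqref{key} give
\[
 V_{j-1}-V_j\ge k_j\int_{l_j}^1\bigl(1-(1-u_j)\zeta\bigr)_+^2\,2y\,dl
 \ge k_j(1-l_j)^2\Bigl(1-\frac{1-u_j}{1-l_j}\Bigr)_+^2,
\]
which is \eqref{bellman}.
\end{proof}

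The next lemma connects chains with the procedure. For $f\in\calF$ let
\[
 \Gamma(f)=\sum_{t=1}^T\bigl\{(f_t\wedge L_t-m_t)^2-(f_t-m_t)^2\bigr\}.
\]
Since $\Gamma(f)\le T$, Lemmas~\ref{lem:share} and \ref{lem:evid} give
\begin{equation}\label{risk}
 R(X^*,m)\le R(f,m)+E_m\{\Gamma(f)1_\calE\}+C\log T.
\end{equation}

\begin{lemma}\label{lem:red}
There is $n'=(1+O(\eta))n$, not depending on $m$ or $f$, with the following property. On $\calE$, for every $f\in\calF$ there is a $2\sigma^2n'\beta$-chain such that
\begin{equation}\label{red}
 \Gamma(f)\le(1+\eta)\sum_jk_j(u_j-l_j)_+^2+C\eta\,\frac{b(\delta_T)}{\delta_T}.
\end{equation}
If the chain is empty, then $\Gamma(f)=0$. For each index $j$ there are $t_j\ge T_0$ and $\delta_j\in[\delta_T,1]$ with
\begin{equation}\label{obst}
 f_{t_j}>l_j,\qquad(1-\eta)\delta_j\le l_j-a_j\le\delta_j,\qquad W_{t_j-1}(a_j)<2\sigma^2b(\delta_j).
\end{equation}
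\end{lemma}

\begin{proof}
Put $x_t=(f_t-L_t)_+$. The $t$th summand of $\Gamma(f)$ equals $2x_t(m_t-L_t)-x_t^2$ and is at most one. It vanishes if $L_t=1$.

Let $N=\lceil1/(\eta\delta_T)\rceil$ and $l_j=j/N$. For $0\le j<N$, let $t_j$ be the last time $t\ge T_0$ with $l_j\le L_t<l_{j+1}$ and $x_t>0$. Omit $j$ if there is no such time. Since the ceiling is monotone, the sets
\[
 J_j=\{T_0\le t<t_j:L_t\ge l_j\}
\]
are disjoint intervals, and $J_i\subset\{1,\dots,t_j-1\}$ for $i\le j$. Together with the points $t_j$ they contain all $t$ with $x_t>0$.

As $L_{t_j}<l_{j+1}\le1$, the value $c=l_{j+1}$ violates the condition in \eqref{ceiling} at some level $a_j$. With $\delta_j=l_{j+1}-a_j\ge\delta_T$ and $1/N\le\eta\delta_T$, this gives \eqref{obst}.

If $J_j$ is empty or $(x,J_j)$ is not regular, then $J_j$ contributes at most $2\sqrt T\|x\|\le2$ to $\Gamma(f)$, and we set $k_j=u_j=0$. Otherwise, with sums over $J_j$, put
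\[
 k_j=\frac{(\sum x_t)^2}{\sum x_t^2},\qquad
 \bar u_j=\frac{\sum x_tm_t}{\sum x_t},\qquad
 u_j=\bigl(\bar u_j-\sqrt{H/k_j}\bigr)_+\in[0,1].
\]
Then $z_j(a)=\sqrt{k_j}\,(\bar u_j-a)_+$. For $a\ge0$ it follows that
\[
 k_j(u_j-a)_+^2=\bigl(z_j(a)-\sqrt H\bigr)_+^2\le\bigl(z_j(a)^2-H\bigr)_+.
\]
By Lemma~\ref{lem:evid}, \eqref{obst} and \eqref{beta},
\[
 Q_j(a_j)\le(1+\eta)W_{t_j-1}(a_j)\le2\sigma^2(1+\eta)b(\delta_j)\le2\sigma^2n'\beta(l_j-a_j),
\]
where $n'=(1+\eta)(1-\eta)^{-C_\beta}n$. So we have a chain.

Since $L_t\ge l_j$ on $J_j$, a regular direction contributes to $\Gamma(f)$ at most
\[
 2\|x\|z_j(l_j)-\|x\|^2\le z_j(l_j)^2\le(1+\eta)k_j(u_j-l_j)_+^2+2H/\eta.
\]
All remainders together are at most $N(2H/\eta+3)\le C\log T/(\eta^3\delta_T)=C\eta\,\ell/\delta_T$. As $\ell=b(\delta_T)$, this proves \eqref{red}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:price} and \ref{th:formula}]
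Put $\psi=2\sigma^2\beta$ and let $\varphi$ be the indicator of $(0,\psi(1)]$. The choice $a=0$ in \eqref{env} gives $\Lambda_\varphi\le\psi^{-1}$ on this interval. Hence
\[
 \calP(\beta)\ge\int_0^\infty(\varphi-\Lambda_\varphi)_+^2
 \ge\int_0^1(1-c)^2\psi'(c)\,dc=4\sigma^2\int_0^1(1-c)\beta(c)\,dc>0.
\]
Parts (i) and (iii) of Lemma~\ref{lem:chain} now prove Theorem~\ref{th:formula}. Parts (i) and (ii) give $\calP(\beta)\le\sigma^2\sup_\delta\beta(\delta)/\delta$.

If $\beta(\delta)=O(\delta)$, the last term in \eqref{red} is $O(\eta n)$. So $\Gamma(f)\le n\{\calP(\beta)+o(1)\}$ on $\calE$, and \eqref{risk} proves Theorem~\ref{th:price}(i).

For part (ii), choose a step function $\varphi$ supported in some interval $(0,U]$ with $\int(\varphi-\Lambda_\varphi)_+^2\ge\calP(\beta)-\varepsilon$. Let $m_t=0$ for $t\le T_0$ and $m_t=\varphi([t-T_0]/n)$ afterwards. Write $t(u)=T_0+\lceil nu\rceil$. If $\Lambda_\varphi(u)<c\le1$, there is $a<c$ with $\int_0^u(\varphi-a)_+^2<2\sigma^2\beta(c-a)$. By Lemma~\ref{lem:com}, $P_m(X_{t(u)}>c)\to0$ for valid $X$. Also $m_{t(u)}\to\varphi(u)$ for almost every $u$. Fatou's lemma gives
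\[
 \liminf\frac{R(X,m)}n\ge\liminf\int_0^UE_m(m_{t(u)}-X_{t(u)})^2\,du
 \ge\int_0^U(\varphi-\Lambda_\varphi)_+^2.
\]
Let $X^\circ$ be defined by \eqref{share}, with $L_t\equiv1$ and with the constants as the only candidates. Lemma~\ref{lem:share} applies to $X^\circ$ as well. Use it on each of the boundedly many intervals where $m$ is constant, with the nearest constant candidate. This gives $R(X^\circ,m)=O(\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:band}]
(i) Let $f$ be $\wh m_h$ truncated to $[0,1]$, so that $R(f,m)\le R(\wh m_h,m)$. We work on $\calE$ and may assume that the chain of Lemma~\ref{lem:red} is not empty. By \eqref{obst}, $\wh m_{h,t_j}>l_j$. Take the direction of type (c) belonging to $h$ and $t_j$, and round $\rho=(l_j-a_j)/\|x\|^2\le T$ up to the grid. This test shows that
\[
 W_{t_j-1}(a_j)\ge(l_j-a_j)^2/v(h)-A-1.
\]
Since $A+1=o(\ell)$ and $b(\delta_j)\ge\ell$, \eqref{obst} yields
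\[
 \delta_j^2/v(h)\le(2+o(1))\sigma^2b(\delta_j)\le(2+o(1))\,\sigma\theta\sqrt T\,\delta_j^{3/2}.
\]
Thus $\sqrt{\delta_j}\le(2+o(1))\sigma\theta\sqrt T\,v(h)$. For all $\delta\in[\delta_T,\delta_j]$ it follows that
\[
 b(\delta)/\delta\le\theta\sqrt{T\delta_j}/\sigma\le(2+o(1))\,\theta^2Tv(h).
\]
By Lemma~\ref{lem:chain}(ii) and \eqref{obst}, the loss of the chain is at most $(1+o(1))\sigma^2\max_jb(\delta_j)/\delta_j$. The last display bounds both this quantity and the remainder in \eqref{red}. Hence
\[
 \Gamma(f)\le(2+o(1))\theta^2\sigma^2Tv(h),
\]
and \eqref{oracle} follows from \eqref{risk}. By \eqref{weights}, $\sigma^2Tv(h)\le C\sigma^2T/h\le CR(\wh m_h,m)$, which gives the remaining assertions of (i).

(ii) Put $c_1=\beta(1/4)/\beta(1)$. Let $\delta'$ be the smaller of $1/4$ and a maximizer in the definition of $\theta$. Then $\sigma b(\delta')\ge c_1\theta\sqrt{T\delta'^3}$. Put $\theta_*=c_1\min(\theta,\sqrt{\log T})$ and define $\delta''$ by $\theta_*\sqrt{T\delta''^3}=\sigma\ell$, so that $\delta''\to0$. Set
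\[
 \delta=\delta'\vee\delta'',\qquad y=\frac{\theta_*\sqrt{T\delta^3}}\sigma,\qquad
 r=\frac{\sigma^2y}{3\delta^3}=\frac{\sigma\theta_*\sqrt T}{3\delta^{3/2}}=\frac{\theta_*^2T}{3y}.
\]
Then $\delta_T\le\delta\le1/4$, $\ell\le y\le b(\delta)$, and $\sqrt T/C\le r\le T/\log T$.

Consider the ramp $m_t=\min\{1,(t-T_0)_+/r\}$. Let $T_0+r/2\le t\le T_0+r$ and $a=m_t-2\delta\ge0$. Then
\[
 \sum_{s<t}(m_s-a)_+^2\le r(2\delta)^3/3\le\sigma^2y.
\]
By validity and Lemma~\ref{lem:com}, $P_m(X_t>m_t-\delta)\le1/2$. Hence $R(X,m)\ge\delta^2r/5$.

Now take $h=\lfloor(Tr)^{1/3}\rfloor$, so that $2\le h\le T$ and $h\le Cr$. The bias of $\wh m_{h,t}$ is at most $h/r$ in absolute value, and it vanishes for all but $r+h+1$ values of $t$. By \eqref{weights},
\[
 R^*(m)+\ell\le C(h^2/r+T/h+\ell)\le C(T^2/r)^{1/3}.
\]
Therefore $\varrho(X)\ge\delta^2r^{4/3}T^{-2/3}/C$, which is a constant multiple of $\theta_*^{4/3}$.
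\end{proof}

Corollary~\ref{cor:gauss} follows by inserting $\beta(\delta)=\delta^2/(2\sigma^2)$ into these results.

\begin{proof}[Proof of Theorem~\ref{th:dep}]
The proofs of the listed assertions use the distribution of the errors only through the proof of Theorem~\ref{th:valid} and Lemmas~\ref{lem:share} and \ref{lem:evid}. These need only \eqref{subg} and the vanishing of the conditional means, which \eqref{subg} implies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
We first show that $F_t\le L_t$. This is clear for $t<T_0$. Let $t\ge T_0$, and let $\bar Y$ be the average of $Y_1,\dots,Y_{t-1}$. Suppose that $0\le c\le\bar Y\wedge1$, $a\ge0$ and $\delta=c-a\ge\delta_T$. The direction of type (a) on $\{1,\dots,t-1\}$, with $\rho=\delta$ rounded up to the grid, gives
\[
 W_{t-1}(a)\ge(t-1)\delta^2-A-1\ge2\sigma^2b(\delta),
\]
because $A+1=o(b(\delta))$ and $b(\delta)=o(T\delta^2)$ uniformly. Hence $L_t$ is at least the truncation of $\bar Y$ to $[0,1]$. By symmetry, $F_t$ is at most this number.

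It follows that $F_t\le X_t^{**}\le L_t$, which gives both false alarm bounds. Lemma~\ref{lem:share} holds for the doubly truncated candidates with the same proof. At any time a candidate is cut off from at most one side. Its additional loss is therefore the sum of $\Gamma(f)$ and the mirrored quantity, and each is bounded as before. In the proof of Theorem~\ref{th:delay}(ii) we have $F_t\le X_t^{**}\le c<c'$ before the alarm. So the floor does not affect the candidate $c'$, and the bound on the delay is unchanged. Lower limits are symmetric.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adamskiy, D., Koolen, W.~M., Chernov, A. and Vovk, V. (2016). A closer look at adaptive regret. \emph{J. Mach. Learn. Res.} 17(23), 1--21.
\item Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
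\item Brodsky, B.~E. and Darkhovsky, B.~S. (1993). \emph{Nonparametric Methods in Change-Point Problems}. Kluwer, Dordrecht.
\item Cao, Y., Xie, L., Xie, Y. and Xu, H. (2018). Sequential change-point detection via online convex optimization. \emph{Entropy} 20, 108.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\item Halme, T., Poor, H.~V. and Koivunen, V. (2026). Adaptive sequential change detection using mixtures of predictive distributions. arXiv:2606.05072.
\item Herbster, M. and Warmuth, M.~K. (1998). Tracking the best expert. \emph{Machine Learning} 32, 151--178.
\item Lai, T.~L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44, 2917--2929.
\item Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1897--1908.
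\item Lorden, G. and Pollak, M. (2005). Nonanticipating estimation applied to sequential analysis and changepoint detection. \emph{Ann. Statist.} 33, 1422--1454.
\item Markovich, A. and Puchkin, N. (2024). Score-based change point detection via tracking the best of infinitely many experts. arXiv:2408.14073.
\item Page, E.~S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.
\item Ramdas, A., Gr\"unwald, P., Vovk, V. and Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. \emph{Statist. Sci.} 38, 576--601.
\item Robbins, H. and Siegmund, D. (1974). The expected sample size of some tests of power one. \emph{Ann. Statist.} 2, 415--436.
\item Steland, A. (2005). Optimal sequential kernel detection for dependent processes. \emph{J. Statist. Plann. Inference} 132, 131--147.
\item Steland, A. (2010). Sequential data-adaptive bandwidth selection by cross-validation for nonparametric prediction. arXiv:1010.6202.
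\item Steland, A. (2012). Sequential cross-validated bandwidth selection under dependence and Anscombe-type extensions to random time horizons. arXiv:1205.6741.
\item Van Parys, B.~P.~G., Mohajerin Esfahani, P. and Kuhn, D. (2021). From data to decisions: distributionally robust optimization is optimal. \emph{Management Sci.} 67, 3387--3402.
\end{list}

\end{document}
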